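# Sharp Bounds on Latent-Mass Collapse for Shared-Marginal Low-Rank Factors: Application to Doubly Stochastic Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study vanishing latent masses in shared-marginal mirror descent, Hu's exact-projection method for rank-$r$ doubly stochastic clustering. Its stationarity theory assumes that all $r$ masses stay bounded away from zero. We show that this assumption fails on open sets of graph weights and initial points, and we determine how many masses can decay geometrically. For the observed-edge loss the answer is exactly $r-2$, attained for every $r\ge3$ on a four-vertex path. For generic transport costs, small constant steps, and geometrically convergent orbits, the answer is exactly $\lfloor(r-1)/2\rfloor$, outside a null set of initial points. In all our examples the stopping residual tends to zero, yet the limit has a feasible direction of first-order descent. Collapse also occurs when $r$ equals the number of planted clusters, and on an unweighted barbell graph started from a smoothed hard partition. The exact projection makes it stable by blocking the perturbations through which a small component would recover.

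## I. Introduction

Doubly stochastic (DS) similarities give every sample the same degree and are an established tool in graph clustering [2], [3]. Hu [1] learns such a similarity in the factored form

$$W=U\operatorname{Diag}(g)^{-1}V^\top,\qquad U\mathbf 1=V\mathbf 1=\mathbf 1,\qquad U^\top\mathbf 1=V^\top\mathbf 1=g,\tag{1}$$

with $U,V\in\mathbb R_+^{n\times r}$. The algorithm, shared-marginal mirror descent (SM-MD), follows each multiplicative update by an exact Kullback–Leibler (KL) projection onto these constraints.

The delicate quantity is the learned mass $g$. Both the $O(1/N)$ residual bound and the KKT corollary of [1] assume $\inf_k\min_j g_j(U_k,V_k)>0$. When a mass does vanish, [1] proposes to delete the component and regard the event as automatic rank reduction.

Two improvements therefore seem plausible. The assumption might hold for almost every start, just as first-order methods almost always avoid strict saddles. Alternatively, a mass might vanish only when its component is of no use, so that the limit is still stationary. We disprove both and measure the extent of the failure.

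Our contributions are the following.

- **An exact count for the observed-edge loss.** Theorem 1 shows that $r-2$ masses can decay geometrically, on open sets of edge weights and starts, with a nonstationary limit. No orbit has $r-1$ such masses.
- **Collapse on clustered graphs.** Theorem 2 gives graphs with $r$ planted clusters and arbitrarily small optimal loss, on which SM-MD loses $\lfloor(r-1)/2\rfloor$ components and ends with loss of order $r$. Theorem 3 proves collapse on a barbell under the initialization rule of [1]. Both results survive all small perturbations of the data.
- **An exact count for generic costs.** Theorem 4 shows that, for generic linear costs, almost every geometrically convergent orbit loses fewer components than its limit has connected blocks. This makes $\lfloor(r-1)/2\rfloor$ sharp.

The residual bound itself needs no mass assumption (Proposition 1). What fails is its interpretation as stationarity of the limit. Section III contains the statements and short arguments, and the appendices prove the four theorems in full.

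## II. Related Work

### A. Low-rank transport and shared marginals

The factorization (1) comes from low-rank optimal transport [4], [5]. Scetbon, Cuturi, and Peyré [5] impose a floor $g\ge\alpha$ and obtain a residual bound with a smoothness constant of order $\alpha^{-3}$. Jawanpuria and Mishra [6] optimize over strictly positive factors and give a certificate of global optimality for convex costs. To our knowledge, no earlier work proves stable collapse in this geometry or bounds the number of collapsing components.

### B. Mirror descent near the boundary

Relative smoothness is the standard route to Bregman descent [7]. Chen and So [8] prove that bounded entropic iterates on a polyhedron converge to a critical point when the objective is subanalytic, relatively smooth, and continuously differentiable up to the boundary. Our objective is not differentiable at empty components, so their theorem does not apply. Chen, Li, and So [9] show that mirror descent can stall near a nonstationary point for any prescribed finite time. Our orbits converge to such a point.

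Almost-sure avoidance of strict saddles is proved in [10]. Appendix D adapts the classical invariant-cone argument behind such results to orbits that escape to infinity in logarithmic coordinates.

### C. Rank-deficient limits

Levin, Kileel, and Boumal [11] use the name *apocalypse* for convergence to a nonstationary point along which a stationarity measure vanishes, and exhibit it for bounded-rank matrices. Our examples are apocalypses with open basins for a strictly interior method. In two-component mixtures, an empty component can trap gradient descent in regions from which EM escapes [12]. Theorem 1 similarly excludes geometric collapse to one component, but shows that three components suffice for a trap. The use of an empty column to find a descent direction is familiar from homogeneous factorizations [13].

## III. Proposed Constructions

### A. Shared-marginal model and mirror step

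Write $X=(U,V)$. Let $\mathcal C$ be the polytope of pairs satisfying the constraints in (1), and let $\mathcal C^\circ$ be its strictly positive part. Openness and measure of sets of starts refer to the affine hull of $\mathcal C$. Its direction space $\mathcal L$ has orthogonal complement

$$\mathcal N=\{(\alpha\mathbf 1^\top+\mathbf 1z^\top,\ \beta\mathbf 1^\top-\mathbf 1z^\top):\ \alpha,\beta\in\mathbb R^n,\ z\in\mathbb R^r\}.$$

The *profiles* of column $j$ are the probability vectors $p_j=U_j/g_j$ and $q_j=V_j/g_j$. Thus $W=\sum_jg_jp_jq_j^\top$, which extends continuously to $\mathcal C$ if empty columns contribute zero. We consider

$$\Phi(X)=\langle C,W\rangle+\tfrac12\|\mathcal P_\Omega(W-A)\|_F^2+\tfrac\mu2\operatorname{tr}(V^\top LV).\tag{2}$$

Here $\mathcal P_\Omega$ retains the entries in $\Omega$, the affinity $A\ge0$ is supported on $\Omega$, and $\mu\ge0$. The matrix $L$ is an anchor Laplacian: $I-L$ is symmetric, nonnegative, stochastic, and positive semidefinite. With one anchor per part of a partition, $I-L$ averages over the parts.

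A *clustering instance* has $C=0$ and symmetric $A$ and $\Omega$; this is the model of [1]. A *transport instance* has $\Omega=\emptyset$ and $\mu=0$. Perturbing the *data* means perturbing $(C,A,\mu,L)$ with $\Omega$ fixed.

With $E=C+\mathcal P_\Omega(W-A)$, the gradient $G$ has columns

$$G^U_j=Eq_j-\tfrac12(p_j^\top Eq_j)\mathbf 1,\qquad G^V_j=E^\top p_j-\tfrac12(p_j^\top Eq_j)\mathbf 1+\mu LV_j.\tag{3}$$

The *state* consists of $X$ and all its profiles. The gradient is a polynomial in the state and is therefore bounded.

By [1, Theorem 1 and its proof], the KL projection $\Pi(Y)$ of a positive pair $Y$ is the unique point of $\mathcal C^\circ$ with $\log\Pi(Y)-\log Y\in\mathcal N$. Consequently, the generalized KL divergence satisfies $D_{\rm KL}(X\|\Pi(Y))\le D_{\rm KL}(X\|Y)$ for $X\in\mathcal C$.

An *orbit* is a sequence

$$X_{k+1}=\Pi\big(X_k\odot e^{-\eta_kG(X_k)}\big),\qquad X_0\in\mathcal C^\circ,\qquad 0<\underline\eta\le\eta_k\le\bar\eta.\tag{4}$$

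The step interval is fixed in advance. Our neighborhoods may depend on it, but not on the steps chosen within it.

An orbit *loses $d$ components* if its state converges geometrically and exactly $d$ masses tend to zero. A point is *nonstationary* if $\Phi$ has a negative one-sided derivative along some feasible segment from it.

### B. Descent without a mass bound

SM-MD starts each line search at $\bar\eta$ and shrinks the step by a factor $\rho\in(0,1)$ until

$$\Phi(X^+)\le\Phi(X)+\langle G,X^+-X\rangle+\tfrac{1-\sigma}{\eta}D_{\rm KL}(X^+\|X),$$

where $\sigma\in(0,1)$. Its stopping residual is

$$\Delta_k=\eta_k^{-2}\big[D_{\rm KL}(X_{k+1}\|X_k)+D_{\rm KL}(X_k\|X_{k+1})\big].$$

We first check that this procedure always produces an orbit in the sense of (4). Put $\|\dot X\|_X^2=\sum_e\dot X_e^2/X_e$, summed over all entries.

**Proposition 1 (Mass-independent descent).** *Let $\Lambda=3+\|A\|_{\max}+\|C\|_{\max}+\mu$. For $X\in\mathcal C^\circ$ and $\dot X\in\mathcal L$,*

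$$|\nabla^2\Phi[\dot X,\dot X]|\le\Lambda\|\dot X\|_X^2.$$

*Every accepted step is at least $\underline\eta=\min\{\bar\eta,\rho(1-\sigma)/\Lambda\}$, and*

$$\min_{k<N}\Delta_k\le\frac{\Phi(X_0)-\min_{\mathcal C}\Phi}{\sigma\underline\eta N}.$$

*Proof.* Set $\tilde u_j=\dot U_j-\dot g_jp_j$ and $\tilde v_j=\dot V_j-\dot g_jq_j$. Differentiation gives $\dot W=\sum_j(\tilde u_jq_j^\top+p_j\dot V_j^\top)$ and

$$\nabla^2\Phi[\dot X,\dot X]=\sum_j\frac2{g_j}\tilde u_j^\top E\tilde v_j+\|\mathcal P_\Omega\dot W\|_F^2+\mu\operatorname{tr}(\dot V^\top L\dot V).\tag{5}$$

We have $\|\tilde u_j\|_1^2/g_j\le\sum_i\tilde u_{ij}^2/U_{ij}\le\sum_i\dot U_{ij}^2/U_{ij}$, and likewise for $V$. The first term of (5) is thus at most $\|E\|_{\max}\|\dot X\|_X^2$ in absolute value.

Row $i$ of $\sum_j\tilde u_jq_j^\top$ has squared norm at most $(\sum_j|\tilde u_{ij}|)^2\le\sum_j\tilde u_{ij}^2/U_{ij}$. Treating the columns of $\sum_jp_j\dot V_j^\top$ in the same way yields $\|\dot W\|_F^2\le2\|\dot X\|_X^2$. The last term of (5) is at most $\mu\|\dot X\|_X^2$. This proves the curvature bound.

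Since $\|\cdot\|_X^2$ is the Hessian of negative entropy, integration shows that the test holds whenever $\eta\le(1-\sigma)/\Lambda$. Finally, (4) gives $\langle G(X_k),X_{k+1}-X_k\rangle=-\eta_k\Delta_k$. An accepted step therefore lowers $\Phi$ by at least $\sigma\eta_k\Delta_k$, and summation gives the rate. ∎

**Lemma 1 (Projection in logarithmic coordinates).** *The map $\pi(\theta)=\log\Pi(e^\theta)$ is smooth, and $D\pi$ is bounded and globally Lipschitz.*

*Proof.* Let the columns of $F$ be a basis of $\mathcal N$, and put $X=e^{\pi(\theta)}$ and $D=\operatorname{Diag}(X)$. The implicit function theorem gives $D\pi=I-F(F^\top DF)^{-1}F^\top D$. The Cauchy–Binet formula for weighted least squares [14] states that

$$(F^\top DF)^{-1}F^\top D\xi=\sum_Bw_BF_B^{-1}\xi_B,\qquad w_B\propto\det(F_B)^2\prod_{e\in B}X_e,\qquad\sum_Bw_B=1,$$

where $B$ ranges over the row sets for which $F_B$ is square and invertible. Hence $D\pi$ is bounded and $\pi$ is Lipschitz. The weights are a softmax of affine functions of $\pi(\theta)$, so they are Lipschitz too. ∎

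In particular, one step changes each entry by a bounded factor. Constants in $O(\cdot)$ may depend on $n$, $r$, the step interval, and a bound on the data, unless stated otherwise.

### C. Hard points and circulations

A *hard point* is a point $X^\star\in\mathcal C$ with entries in $\{0,1\}$. Each of its $2n$ rows has a *home* column, where the $1$ sits. We regard every other entry as an arc of a directed multigraph on the columns. An entry $U_{ij}$ runs from the home of its row to $j$. An entry $V_{ij}$ runs from $j$ to the home of its row.

Given the row sums, the constraint $U^\top\mathbf 1=V^\top\mathbf 1$ says exactly that the arc values form a circulation.

For an arc $e$, let $x_e=X_e/X_{\rm home}$ and $\Gamma_e=G_e-G_{\rm home}$, using the home entry of the same row. Write $\partial z_e=z_{{\rm head}(e)}-z_{{\rm tail}(e)}$. A step then reads

$$\log x_e^+=\log x_e-\eta\Gamma_e+\partial z_e,\tag{6}$$

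where $z$ is the rank-space dual variable of the projection.

Choose a set of *major* arcs that is strongly connected on all $r$ columns, and call the other arcs *minor*. Define

$$\epsilon(X)=\sum_{e\text{ arc}}X_e+\frac{\sum_{e\text{ minor}}X_e}{\min_{e\text{ major}}X_e}.$$

**Lemma 2 (The major arcs determine the dual variable).** *Suppose that $\epsilon=\epsilon(X)$ is sufficiently small and that, for some $\zeta\in\mathbb R^r$ and $\gamma\in\mathbb R$, every major arc satisfies $|\Gamma_e-\partial\zeta_e-\gamma|\le\tau$. Then every arc satisfies*

$$\log(X_e^+/X_e)=-\eta(\Gamma_e-\partial\zeta_e)+O(\tau+\epsilon).\tag{7}$$

*Suppose also that $\gamma\ge\gamma_0>0$ and that $\Gamma_e-\partial\zeta_e\ge\gamma+\gamma_0$ on minor arcs. If $\tau+\epsilon$ is small enough in terms of $\gamma_0$, then $\epsilon(X^+)\le e^{-\underline\eta\gamma_0/2}\epsilon(X)$.*

*Proof.* Lemma 1 gives $\epsilon(X^+)=O(\epsilon)$, so home entries equal $1-O(\epsilon)$ before and after the step. By (6), it suffices to show that the coordinates of $z'=z-\eta\zeta$ differ by $O(\tau+\epsilon)$.

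Let $\omega$ be a gap between consecutive values of $z'$, and let $T$ be the set of columns above it. Inflow to $T$ equals outflow from $T$, and each includes a major arc. The ratio of major inflow to major outflow is therefore $1+O(\epsilon)$ at both $X$ and $X^+$. By (6), the step multiplies this ratio by at least $\exp(2\omega-O(\tau+\epsilon))$. Hence $\omega=O(\tau+\epsilon)$, proving (7). Applying (7) to the two terms of $\epsilon$ gives the contraction. ∎

We also record a test for nonstationarity. Suppose that $X^\star$ has an empty column and another column equal to $(\mathbf 1_S,\mathbf 1_{S'})$. Take probability vectors $p$ on $S$ and $q$ on $S'$, and move $(tp,tq)$ from that column to the empty one. On $S\times S'$, the matrix $W$ becomes

$$\frac{(\mathbf 1_S-tp)(\mathbf 1_{S'}-tq)^\top}{|S|-t}+tpq^\top.$$

Write $E^\star=E(X^\star)$. If $\mu LV^\star=0$, the derivative of $\Phi$ at $t=0^+$ is

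$$\big(p-\mathbf 1_S/|S|\big)^\top E^\star\big(q-\mathbf 1_{S'}/|S'|\big).\tag{8}$$

The derivative is continuous in the data, so a negative value survives perturbation.

### D. Collapse under observed-edge fitting

**Theorem 1 (All but two components can be lost).** *Let $r\ge3$.*

**(i) Upper bound.** *For all data and every orbit, at least two of the sequences $(g_j(X_k))_k$ are not summable. In particular, at most $r-2$ masses decay geometrically.*

**(ii) Attainment.** *Consider the clustering instance on the path $1$–$2$–$3$–$4$ with $\mu=0$. There are a neighborhood of the edge weights $(2,3,2)$ and a nonempty open set of starts for which every orbit loses $r-2$ components and converges to a nonstationary point. The same holds for any $\mu$ and $L$ with $L\mathbf 1_{\{1,3\}}=0$.*

For $r\ge4$, every $4\times4$ DS matrix has the form (1). With $\mu=0$, the failure in (ii) thus occurs on an exact reparameterization of a convex problem, however large $r$ is.

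*Proof sketch.* For (i), a logarithmic potential cannot decrease by more than a summable amount, but would have to tend to $-\infty$. For (ii), the small components concentrate on the two endpoints, between which nothing is observed. They feel no force that changes their profiles, and symmetry of $A$ lets one dual variable equalize all their decay rates. See Appendix A.

### E. Collapse on clustered graphs

**Theorem 2 (Loss of planted clusters).** *Let $r\ge3$, $d=\lfloor(r-1)/2\rfloor$, $\delta>0$, and $\mu\ge0$. There is a clustering instance with the following properties.*

1. *A hard partition into $r$ nonempty clusters has $\Phi<\delta$.*
2. *From a nonempty open set of starts, every orbit loses $d$ components and converges to a nonstationary point with $\Phi>d/4-\delta$.*

*Both properties persist under all sufficiently small perturbations of the data, symmetric or not. Loss of $d$ components with a nonstationary limit also occurs on an open set of transport costs and starts.*

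*Proof sketch.* We join dense blocks in a tree and place a small component on each bridge. Such a component could recover by moving $p_j$ to one end of its bridge and $q_j$ to the other. Exact feasibility would then require a return flow between the two blocks. The entries able to carry that flow are exponentially smaller than the component, so the projection cancels the motion. The remaining profile directions contract. See Appendix B.

The basin need not be confined to starts that already have a tiny mass. In [1], the factors are initialized from a hard partition $H$ by

$$U_0=V_0=0.95\,H+\tfrac{0.05}{r}\mathbf 1\mathbf 1^\top.\tag{9}$$

**Theorem 3 (Collapse on the barbell).** *Let $A$ be the adjacency matrix of two cliques $S_1,S_2$ of size $m\ge100$, joined by one edge $\{a,a'\}$ with $a\in S_1$. Take one anchor per clique, $r=3$, $\bar\eta<4$, and $\bar\eta\mu\le1/2$. Let $H$ have parts $S_1\setminus\{a\}$, $S_2\setminus\{a'\}$, and $\{a,a'\}$. Then every orbit from (9) loses its third component and converges to a nonstationary point. This remains true for all nearby data and starts, including starts with $U_0\ne V_0$.*

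*Proof sketch.* Along the symmetric orbit, the KL divergence from the two-clique partition decreases until the orbit enters the basin of Appendix B. Entry in finite time is an open condition. See Appendix C.

### F. The sharp count for generic costs

Call a lost component $j$ *twisted* if, in the limit, there are $i,i'\in\operatorname{supp}p_j$ and $l,l'\in\operatorname{supp}q_j$ with

$$E_{il}+E_{i'l'}\ne E_{il'}+E_{i'l}.\tag{10}$$

Call a cost $C$ *generic* if (10) holds with $E=C$ for all $i\ne i'$ and $l\ne l'$. This excludes finitely many hyperplanes.

**Theorem 4 (Fewer than half for generic costs).** *Fix the data and a constant step $\eta<1/\Lambda$. For almost every start, if the state converges geometrically, then the number of twisted lost components is smaller than the number of connected components of the bipartite support graph of $\lim_kW_k$.*

*For a transport instance with generic cost, every lost component is twisted. The starts that lose more than $\lfloor(r-1)/2\rfloor$ components then form a null set. For every $r\ge3$ and $\eta<1/3$, this bound is attained on an open set of generic costs and starts.*

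*Proof sketch.* Each twisted component supplies a direction of negative curvature whose strength, in the norm $\|\cdot\|_X$, does not decay with its mass. If the limit has $b$ blocks, feasibility imposes at most $b-1$ equations on these directions. With $b$ twisted components one direction survives, and it repels almost every orbit. See Appendix D.

## IV. Discussion

The two counts differ because of the observed-edge loss. Unobserved pairs make $E$ vanish on whole rectangles for all edge weights. Components supported there are not twisted, so Theorem 4 does not limit their number.

Our examples do not contradict the conditional results of [1]. They show that the condition cannot be established for generic inputs or removed from a guarantee of stationary limits. They also show that deleting an empty component can discard a planted cluster. A natural safeguard is to evaluate (8) before deletion and to reseed the component if a negative value is found.

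The analysis has three limits. First, the basins have positive probability under any initialization with a positive density, but we do not estimate that probability. Second, the counts concern geometric decay, and Theorem 4 also assumes geometric convergence of the profiles; slower or oscillating orbits are not classified. Third, the transport statements concern iteration (4). Low-rank Sinkhorn [5], which has a mass floor and an additional KL term for $g$, is a different iteration.

## V. Conclusion

The descent rate of SM-MD holds without a lower bound on the latent masses, but stationarity of its limits does not. The method can stably lose $r-2$ components under observed-edge fitting and $\lfloor(r-1)/2\rfloor$ under generic transport costs. Both numbers are optimal in the settings stated.

## Appendix A. Proof of Theorem 1

**Step 1: the upper bound.** Suppose, after relabeling, that $s_k=\sum_{j\ge2}g_j(X_k)$ is summable. Take column $1$ as the home of every row. Let $u_i=U_{i2}/U_{i1}$ and $v_i=V_{i2}/V_{i1}$, and define

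$$\Xi=\frac1n\sum_i\log(u_iv_i)+\log\sum_iu_i+\log\sum_iv_i.$$

Since $s_k\to0$, we have $\Xi_k\to-\infty$.

Write $p=p_2$, $q=q_2$, and $o=\mathbf 1/n$. Both profiles of column $1$ equal $o+O(s)$, and $LV=O(s)$ because $L\mathbf 1=0$. With $h=p^\top Eq-o^\top Eo$, formula (3) gives, in column $2$,

$$\Gamma^U=E(q-o)-\tfrac h2\mathbf 1+O(s),\qquad\Gamma^V=E^\top(p-o)-\tfrac h2\mathbf 1+O(s).$$

Expansion shows that $\langle p+o,\Gamma^U\rangle+\langle q+o,\Gamma^V\rangle=O(s)$.

Now apply (6), and use Jensen's inequality on the last two terms of $\Xi$ with weights $u/\sum_iu_i=p+O(s)$ and $v/\sum_iv_i=q+O(s)$. The dual variable cancels between $U$ and $V$, leaving $\Xi_{k+1}\ge\Xi_k-O(s_k)$. Thus $\Xi_k$ is bounded below, a contradiction.

**Step 2: the limit on the path.** Put $S=\{1,3\}$ and $S'=\{2,4\}$. Let $X^\star$ have first column $(\mathbf 1_S,\mathbf 1_{S'})$, second column $(\mathbf 1_{S'},\mathbf 1_S)$, and all other columns empty. Then $\mu LV^\star=0$.

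At the weights $(2,3,2)$, the symmetric residual $E^\star$ has values $-3/2,-5/2,-3/2$ on the three edges and is zero elsewhere. For the unit vectors $p=\mathbf e_1$ and $q=\mathbf e_2$, the slope (8) is $-1/8$. Hence $X^\star$ is nonstationary for all nearby weights.

Declare $U_{1j},V_{1j},U_{4j},V_{4j}$ major for every $j\ge3$. These are the arcs $1\to j$, $j\to2$, $2\to j$, and $j\to1$, so they are strongly connected. At the reference weights, give the empty columns uniform profiles on $\{1,4\}$. Formula (3) yields the following values in both factors.

| Rows | $G$ at home | $\Gamma$ in the other nonempty column | $\Gamma$ in columns $j\ge3$ |
|---|---|---|---|
| $1,4$ | $-1/16$ | $3/4$ | $1/16$ (major) |
| $2,3$ | $-21/16$ | $2$ | $9/16$ |

**Step 3: equal rates for all nearby weights.** For any weights, $E^\star$ is symmetric and vanishes on $\{1,4\}^2$. At a point with small $\epsilon$, the profiles of columns $j\ge3$ have mass $O(\epsilon)$ outside $\{1,4\}$. Thus $G_e=O(\epsilon)$ on major arcs, however the profiles are divided between the endpoints.

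By symmetry of $E^\star$, the home gradients in row $i$ of $U$ and row $i$ of $V$ have the same value $-\gamma_i$ at $X^\star$. Set

$$\gamma=\tfrac12(\gamma_1+\gamma_4),\qquad\zeta_1=-\zeta_2=\tfrac12(\gamma_4-\gamma_1),\qquad\zeta_j=0\quad(j\ge3).$$

Checking the four types of major arc gives $\Gamma_e-\partial\zeta_e=\gamma+O(\epsilon)$ for each.

**Step 4: trapping.** Let $\omega(X)$ be the largest log-ratio of two major entries. By the table and continuity, there is $\omega_0>0$ with the following property. If $\omega\le\omega_0$, $\epsilon$ is small, and the weights are near $(2,3,2)$, then $\gamma\in[1/20,1/10]$ and $\Gamma_e-\partial\zeta_e\ge1/2$ on minor arcs.

Lemma 2 applies with $\tau=O(\epsilon)$. It shows that $\epsilon$ contracts by a fixed factor and that each log-ratio of major entries changes by $O(\epsilon)$.

Start with $\omega<\omega_0/2$ and $\epsilon<\epsilon_0$. The accumulated change in $\omega$ is $O(\epsilon_0)$, so for small $\epsilon_0$ these estimates hold forever by induction. Hence $X_k\to X^\star$ and all profiles converge, both geometrically.

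This set of starts is open. It is nonempty because the values $t$ on major arcs and $t^2$ on minor arcs form a circulation, with $\omega=0$ and $\epsilon=O(t)$. ∎

## Appendix B. Proof of Theorem 2

### A. A family of attracting hard points

Partition the vertices into blocks $S_1,\dots,S_b$ of sizes $n_h\ge4$. Let $U^\star=V^\star$ have their indicators as its first $b$ columns, with the other columns empty.

For each $j=b+1,\dots,r$, choose a *junction* $B_j$ of two or three vertices from distinct blocks. The junctions must be pairwise disjoint. Joining each $j$ to the blocks that $B_j$ meets must give a tree on $\{1,\dots,r\}$.

Choose $c,w>0$ with

$$\kappa_h:=\frac{cn_h}{n_h-1}<w<2c\qquad(h=1,\dots,b).\tag{11}$$

Choose vectors $\chi_h\in\{0,\pm1\}^{S_h}$ that sum to zero and vanish on junction vertices. Put $w_j=w$ if $|B_j|=2$ and $w_j=3w/4$ if $|B_j|=3$. Define

$$E^\star|_{S_h\times S_h}=-\kappa_h(\mathbf 1\mathbf 1^\top-I+\chi_h\chi_h^\top),\qquad E^\star|_{B_j\times B_j}=-w_j(\mathbf 1\mathbf 1^\top-I),$$

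with zeros elsewhere. Within each block, all row means are $-c$.

*Reference data* are any data with $E(X^\star)=E^\star$ and $\mu LV^\star=0$. One example is the transport cost $C=E^\star$. Another is the clustering instance with $\Omega=\operatorname{supp}E^\star$ and $A=\mathcal P_\Omega(W^\star)-E^\star\ge0$, provided that no anchor is shared by two blocks.

Declare $U_{ij}$ and $V_{ij}$ major when $i\in B_j$. These arcs are the edges of the tree, taken in both directions. Let $u_{ij},v_{ij}$ be the corresponding ratios $x_e$. Let $y_j\in\mathbb R^{B_j}$ be the vector $\big(\frac12\log(u_{ij}v_{ij})\big)_i$ minus its mean, and put $y=(y_j)_j$.

**Lemma 3 (An open basin).** *Suppose that $\bar\eta w<4$. There are $\epsilon_0,y_0>0$ and a neighborhood of the reference data such that every orbit entering*

$$\mathcal T=\{X\in\mathcal C^\circ:\ \epsilon(X)<\epsilon_0,\ \|y\|_2<y_0\}$$

*converges to $X^\star$, and its state converges geometrically. The set $\mathcal T$ is open and nonempty, and $X^\star$ is nonstationary.*

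*Proof.* **Step 1: the rate gap.** Use the reference data and uniform profiles on each $B_j$. Then $p_j^\top E^\star q_j=-w/2$ for $j>b$. By (3), the gradient is $-c/2$ at home entries and $-w/4$ on major arcs. Thus all major arcs have $\Gamma_e=\gamma:=(2c-w)/4>0$.

A row outside $B_j$ has at most one nonzero residual in $B_j$, equal to some $-\kappa_h$. Its gradient in column $j$ is at least $-\max_h\kappa_h/2+w/4>-w/4$. A row outside $S_h$ has at most one nonzero residual in $S_h$, and that residual is at least $-w$. Its gradient in column $h$ is at least $-w/4+c/2$. Every minor arc therefore has $\Gamma_e>\gamma$.

**Step 2: feasibility ties the profiles together.** Removing a tree edge defines a cut crossed by only two major arcs, $U_{ij}$ and $V_{ij}$, in opposite directions. Hence $|U_{ij}-V_{ij}|$ is at most the total minor mass, and $U_{ij}/V_{ij}=1+O(\epsilon)$. It follows that

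$$p_j=\operatorname{softmax}(y_j)+O(\epsilon),\qquad q_j=\operatorname{softmax}(y_j)+O(\epsilon),\tag{12}$$

where the softmax is extended by zero outside $B_j$. For small $\epsilon_0,y_0$ and nearby data, Step 1 and Lemma 2 with $\zeta=0$ now show that $\epsilon$ contracts by a fixed factor on $\mathcal T$.

**Step 3: the profiles contract.** The dual variable cancels from the product $u_{ij}v_{ij}$ in (6). By (12),

$$y^+=y-\eta f(y)+O(\epsilon).$$

Here $f_j$ is the centered restriction of $\frac12(\Gamma^U_j+\Gamma^V_j)$ to $B_j$, evaluated at $X^\star$ with $p_j=q_j=\operatorname{softmax}(y_j)$. It is smooth in $y$ and in the data. For the reference data,

$$f_j(y)=w_j\big(\operatorname{softmax}(y_j)-\mathbf 1/|B_j|\big).$$

On zero-sum vectors, its derivative at $0$ is $(w/2)I$ or $(w/4)I$.

Since $0<\underline\eta\le\eta\le\bar\eta<4/w$, the maps $y\mapsto y-\eta f(y)$ have a common Lipschitz constant $\vartheta<1$ on a small ball $\|y\|_2\le y_0$, for all nearby data. Keep $y_0$ fixed, and shrink $\epsilon_0$ and the data neighborhood until

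$$\|y^+\|_2\le\vartheta y_0+\bar\eta\|f(0)\|_2+O(\epsilon_0)<y_0.$$

Then $\mathcal T$ is forward invariant. By the contraction principle, $f$ has a zero $y^\circ$ in the ball, and

$$\|y^+-y^\circ\|_2\le\vartheta\|y-y^\circ\|_2+O(\epsilon).$$

Both $\epsilon$ and $y-y^\circ$ thus decay geometrically, and (12) gives geometric convergence of the state.

**Step 4: remaining claims.** For small $t$, the circulation with values $t$ on major arcs and $t^2$ on minor arcs lies in $\mathcal T$. For a junction vertex $i\in S_h$ and any other $l\in S_h$, the slope (8) with $p=\mathbf e_i$ and $q=\mathbf e_l$ is $c-\kappa_h<0$. ∎

### B. Planting the clusters

Let $b=r-d$, which equals $d+1$ or $d+2$. Arrange the blocks in a line and join consecutive blocks by two-vertex junctions. If $r$ is even, join the first three blocks by a single three-vertex junction instead. There are $d$ junctions, and each block contains at most two junction vertices.

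Take a large even $m$. Give $d$ blocks size $m$, and in each let $\chi_h$ have two zeros and $m/2-1$ entries of each sign. Give the remaining blocks size $4$ and $\chi_h=0$. Set $c=1/(2m)$ and $w=3c/2$. Condition (11) holds because $\kappa_h\le4c/3$, and $\bar\eta w<4$ for large $m$.

Split every large block into two halves, each consisting of one sign class and one zero. Together with the small blocks, this gives a partition $X^\natural$ into $b+d=r$ clusters. Use one anchor per cluster, so that $LV^\natural=LV^\star=0$.

In the following estimates the constants are absolute. A large block has $m^2/2+O(m)$ ordered pairs of distinct vertices within a sign class. On these pairs $A=1/m+1/(m-1)$, while $W^\star=1/m$ and $W^\natural=2/m$. The graph has $O(rm)$ other observed entries, on which both residuals are $O(1/m)$. Therefore

$$\Phi(X^\star)=d/4+O(r/m),\qquad\Phi(X^\natural)=O(r/m).$$

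For large $m$, Lemma 3 and continuity in the data prove the clustering statement. Applying Lemma 3 to $C=E^\star$ proves the transport statement, with $\|C\|_{\max}=O(1/m)$. ∎

## Appendix C. Proof of Theorem 3

The barbell belongs to the family of Appendix B, with $b=2$, $B_3=\{a,a'\}$, $\chi_h=0$, $w=1$, $\kappa=1-1/m$, and $c=\kappa^2$. It suffices to show that the orbits enter $\mathcal T$.

Until Step 4 we use the unperturbed data and start. The orbit is then invariant under permutations of the non-bridge vertices within each clique. It is also invariant under exchanging the cliques together with columns $1$ and $2$. Define

$$K(X)=D_{\rm KL}(X^\star\|X)=-\sum\log X_{\rm home},\qquad s(X)=\sum_{e\text{ arc}}X_e\le K(X).$$

For $m\ge100$, we have $K(X_0)=4(m-1)\log(30/29)+4\log60<0.3m$.

**Step 1: a uniform gradient gap.** Let $\Gamma^{\rm fit}$ denote $\Gamma$ without the manifold term. We claim that $\Gamma_e^{\rm fit}\ge1/60$ on every arc, at every invariant point with $K\le0.3m$.

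Let $t$ and $t'$ be the masses that $p_1$ and $q_1$ place on $S_2$. Then $s=2(t+t')g_1+2g_3$ and $g_1=g_2=m-g_3/2$. Hence $g_1\ge0.925m$ and $t,t'\le0.15$.

An off-diagonal entry of $W$ inside a clique is repeated at least $m-2$ times in its row or its column, so it is at most $1/(m-2)$. Moreover, $W_{aa'}=W_{a'a}\le\max_jq_j(a')\le1/2$.

Let $J$ be the block-diagonal all-ones matrix of the cliques, let $R$ be the adjacency matrix of the bridge, and put $\nu=1/90$. Then

$$E=-J+\tilde E,\qquad\tilde E=I-(1-W_{aa'})R+\Theta,\qquad0\le\Theta_{il}\le\nu.$$

We estimate the two contributions to $G^U$ in (3). Let $\xi=(1-t)(1-t')+tt'\le1-t'$. The contribution of $-J$ is $-(1-t')+\xi/2$ at home, $-t'+\xi/2$ in the other clique column, and $-1/4$ in column $3$. Its contribution to $\Gamma^{\rm fit}$ is thus at least $0.7$ in the other clique column and at least $1/4-t'/2\ge0.175$ in column $3$.

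For $j=1,2$, the entries of $q_j$ are at most $\nu$, so those of $\tilde Eq_j$ lie in $[-\nu,2\nu]$. The contribution of $\tilde E$ to $G^U_j$ lies in $[-2\nu,5\nu/2]$.

For $j=3$, we have $q_3(a)=q_3(a')\le1/2$, and all other entries of $q_3$ are at most $\nu$. The entries of $\tilde Eq_3$ therefore lie in $[0,1/4+\nu]$. The contribution to $G_3^U$ is at least $-1/8-\nu/2$.

Altogether, $\Gamma^{\rm fit}_e\ge0.175-0.125-3\nu=1/60$. Transposition gives the same estimate for $V$.

**Step 2: convergence of the factors.** Extend $\Gamma^{\rm fit}$ by zero on home entries. Row shifts do not affect the projection, so $X^+=\Pi(\bar X)$ with

$$\bar X=X\odot\exp\big(-\eta\Gamma^{\rm fit}-\eta\mu(0,LV)\big).$$

Since $\langle V^\star,LV\rangle=0$,

$$K(X^+)\le D_{\rm KL}(X^\star\|\bar X)=K(X)+\sum_e(\bar X_e-X_e).$$

The inequality $e^{-x-x'}\le\frac12(e^{-2x}+e^{-2x'})$ bounds the last sum by

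$$-\tfrac12(1-e^{-\eta/30})\,s(X)+\tfrac12\sum_{i,j}V_{ij}\big(e^{-2\eta\mu(LV)_{ij}}-1\big).$$

Here $|2\eta\mu(LV)_{ij}|\le1$, and $e^{-x}-1\le-x+x^2$ on $[-1,1]$. The sum over $i,j$ is therefore at most $-2\eta\mu\langle V,LV\rangle+4\eta^2\mu^2\|LV\|_F^2$. This is nonpositive because $L^2\preceq L$ and $\eta\mu\le1/2$.

Thus $K$ decreases, Step 1 applies at every iterate, and $\sum_ks(X_k)<\infty$. In particular, $X_k\to X^\star$.

**Step 3: entry into the basin.** For every invariant profile $q$ of column $3$ and every non-bridge vertex $i$,

$$(E^\star q)_i-(E^\star q)_a=\frac{(m-1)q_i+q_a}{m}=\frac1{2m}.$$

All home gradients tend to $-c/2$, and $LV_k\to0$. By (6), the ratios $U_{i3}/U_{a3}$ and $V_{i3}/V_{a3}$ tend to zero. The profiles of column $3$ therefore tend to the uniform vector on the bridge, and each major entry is $(1/2+o(1))g_3$.

The remaining minor arcs join columns $1$ and $2$, and symmetry gives $z_1=z_2$. For such an arc, (6) and the rate gap in Lemma 3 show that the increments of $\log x_e-\frac12\log(u_{a3}v_{a3})$ are eventually below a negative constant. Hence $\epsilon(X_k)\to0$. Since $y=0$ by symmetry, the orbit enters $\mathcal T$.

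**Step 4: perturbation.** For each step sequence, some $X_k$ lies in the open set $\mathcal T$. This iterate depends continuously on the data, the start, and the first $k$ steps. Compactness of $[\underline\eta,\bar\eta]^{\mathbb N}$ gives one neighborhood of the data and start that works for all step sequences. Lemma 3 completes the proof. ∎

## Appendix D. Proof of Theorem 4

**Lemma 4 (Instability at infinity).** *Let $\Psi$ be a $C^1$ self-map of a finite-dimensional real vector space, with $D\Psi$ Lipschitz and everywhere invertible. Consider the orbits $\theta_{k+1}=\Psi(\theta_k)$ for which $\theta_{k+1}-\theta_k$ converges and $D\Psi(\theta_k)$ converges to a matrix of spectral radius greater than one. Their starting points form a null set.*

*Proof.* Fix a possible pair of limits $(v,J)$. Split the space into the invariant subspace $\mathcal E_u\ne0$ for eigenvalues of modulus greater than one and the complementary invariant subspace $\mathcal E_s$. Choose $c>0$ and a norm $|\xi|=\max(|\xi_u|,|\xi_s|)$ with

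$$|J\xi_u|\ge(1+3c)|\xi_u|,\qquad|J\xi_s|\le(1+c)|\xi_s|.$$

Every matrix within $c$ of $J$ preserves the cone $|\xi_s|\le|\xi_u|$ and expands its vectors by at least $1+2c$.

Choose $\delta$ so that $D\Psi$ varies by at most $c/2$ over distance $\delta$, and put $\delta'=c\delta/(1+2c)$. Let $\mathcal B$ be the forward-invariant Borel set of points whose orbits satisfy

$$|\theta_{k+1}-\theta_k-v|<\delta',\qquad\|D\Psi(\theta_k)-J\|<c/2\qquad(k\ge0).$$

Suppose that two points of $\mathcal B$ differ by a vector $\xi$ in the cone, with $|\xi|\le\delta$. Integrating $D\Psi$ along the segment shows that the next difference $\xi^+$ lies in the cone and that $|\xi^+|\ge(1+2c)|\xi|$. Also $|\xi^+-\xi|<2\delta'$. Thus $|\xi|<\delta'/c$ and $|\xi^+|<\delta$. The argument repeats forever, which forces $\xi=0$.

Hence $\mathcal B$ meets each translate of $\mathcal E_u$ in a discrete set and is null by Fubini's theorem. Countably many of these neighborhoods cover all pairs $(v,J)$, and each orbit in question eventually enters one of the corresponding sets $\mathcal B$. Preimages of null sets under a local diffeomorphism are null. ∎

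**Step 1: logarithmic coordinates.** The map $X\mapsto\log X$ identifies $\mathcal C^\circ$ diffeomorphically with $\mathbb R^{2nr}/\mathcal N$. On this quotient the iteration is

$$\Psi(\theta)=\theta-\eta G(e^{\pi(\theta)}).$$

The derivative of $G$ with respect to $\log X$ is a polynomial in the state. By Lemma 1, the state is bounded and Lipschitz in $\theta$, and so is $D\Psi$.

A direction $\dot X\in\mathcal L$ corresponds to the class of $\dot X/X$. Pairing its image under $D\Psi$ with $\dot Y\in\mathcal L$ gives $\langle\dot X,\dot Y\rangle_X-\eta\nabla^2\Phi[\dot X,\dot Y]$. The eigenvalues of $D\Psi$ are thus $1-\eta\lambda$, where $\lambda$ ranges over the eigenvalues of the Hessian on $\mathcal L$ relative to $\|\cdot\|_X^2$. Proposition 1 gives $|\lambda|\le\Lambda$, so $D\Psi$ is invertible.

**Step 2: convergence of the Jacobians.** If the state converges geometrically, so does $G(X_k)$, with some limit $G_\infty$. The increments of $\theta_k$ converge, and

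$$\theta_k=\theta^\circ-k\eta G_\infty+o(1)$$

for some $\theta^\circ$.

The map $\Pi$ is semialgebraic, since it is specified by positive row and column scalings and linear constraints. Each entry $\varphi$ of $D\Psi$ is therefore a bounded semialgebraic function of $e^\theta$. By the Tarski–Seidenberg theorem [15], a condition $\varphi>t$ is a Boolean combination of polynomial sign conditions in $e^\theta$.

Along $\theta^\circ-k\eta G_\infty$, each polynomial becomes a finite sum of real exponentials in $k$, whose sign is eventually constant. This holds for every $t$, so $\varphi$ converges along that sequence. Lipschitz continuity now shows that $D\Psi(\theta_k)$ converges.

**Step 3: a feasible direction of negative curvature.** Form the graph whose nodes are the rows of $U$, the rows of $V$, and the nonempty columns of $X_\infty$, and whose edges are the positive entries of $X_\infty$. It has the same number $b$ of connected components as the bipartite support graph of $W_\infty$.

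Suppose that the set $\mathcal D$ of twisted lost components has at least $b$ elements. For each $j\in\mathcal D$, choose indices as in (10), ordered so that

$$\xi_j=\mathbf e_i-\mathbf e_{i'},\qquad\xi_j'=\mathbf e_l-\mathbf e_{l'},\qquad\xi_j^\top E_\infty\xi_j'<0.$$

Set $\dot U_j=t_j\xi_j$ and $\dot V_j=t_j\xi'_j$.

View $\dot U$ as a signed flow from rows to columns and $\dot V$ as a signed flow from columns to rows. Then $\mathcal L$ is the space of signed circulations. Our choice is balanced at the lost columns but creates imbalances at rows.

These imbalances can be canceled using the positive entries of $X_\infty$ exactly when they sum to zero on each connected component. The $b$ conditions add up to zero, so they have rank at most $b-1$. There is therefore a solution $t\ne0$ and a fixed extension $\dot X\in\mathcal L$.

Put $M_k=\sum_{j\in\mathcal D}t_j^2/g_j(X_k)$, which tends to infinity. The chosen indices lie in the supports of the limiting profiles, so $\|\dot X\|_{X_k}^2=O(M_k)$, with constants depending on the orbit. Since $\dot g_j=0$ for lost columns, (5) gives

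$$\nabla^2\Phi(X_k)[\dot X,\dot X]=\sum_{j\in\mathcal D}\frac{2t_j^2}{g_j(X_k)}\xi_j^\top E_k\xi_j'+O(1)\le-c_0\|\dot X\|_{X_k}^2$$

for some $c_0>0$ and all large $k$. The limiting Jacobian has spectral radius at least $1+\eta c_0$. By Lemma 4, such orbits start in a null set.

**Step 4: generic transport costs.** We show that neither limiting profile of a lost component $j$ is a unit vector. Suppose that $p_j=\mathbf e_i$, and choose a column $h$ with $(U_\infty)_{ih}>0$. Using the limiting profile $q_h$, define $\dot X\in\mathcal L$ by

$$\dot U_j=-\dot U_h=\mathbf e_i,\qquad\dot V_j=-\dot V_h=q_h,$$

with all other columns zero. By (3), column $j$ contributes $(Cq_h)_i$ to $\langle G_\infty,\dot X\rangle$ and column $h$ contributes $-(Cq_h)_i$. Hence $\langle G_\infty,\dot X\rangle=0$.

The increments of $\langle\dot X,\log X_k\rangle$ equal $-\eta\langle G(X_k),\dot X\rangle$ and so decay geometrically. The sequence is therefore bounded. However, its terms from column $h$ are bounded and its terms from column $j$ tend to $-\infty$, a contradiction. The argument for $q_j$ is symmetric.

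Both supports thus contain at least two points, and genericity makes every lost component twisted. If $d$ components are lost, then $b\le r-d$, because each connected component contains a nonempty column. Step 3 gives $d\le b-1\le r-d-1$ almost everywhere, so $d\le\lfloor(r-1)/2\rfloor$.

Finally, Appendix B attains this value on an open set of costs with arbitrarily small $\|C\|_{\max}$. For $\eta<1/3$ we may therefore arrange $\eta<1/\Lambda$. Generic costs form an open dense subset of that set. ∎
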